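\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\AAA}{\mathcal{A}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\TTT}{\mathcal{T}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The price of coherence in the Brier game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  In the Brier game the optimal regret against $K$ experts is $\ln K$.
  We ask whether one probability forecast can have this guarantee
  on each of $M$ given events,
  and show that it can if and only if the events are logically independent.
  As $K\to\infty$, the unavoidable extra regret tends to a limit
  between $\ln(M/d)-O(1)$ and $\ln M$,
  where $d$ is the largest number of logically independent events in the family;
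  both bounds are sharp.
  For singletons, for thresholds, and for the family of all events,
  the optimal regret is $\ln(KM)-O(1)$ for every $K\ge2$.
  In the last case it is linear in the number of possible observations.
\end{abstract}

\section{Introduction}

Vovk and Zhdanov \cite{VZ} proved that a learner
who merges the probability forecasts of $K$ experts
can keep his cumulative Brier loss within $\ln K$ of the best expert's,
and that no smaller constant will do.
Their bound does not depend on the number of possible observations:
it is the same as in the binary case \cite{V90}.

A user of the forecasts, however, often cares about a single event.
In the football application of \cite{VZ},
one client bets on the draw and another on the home win,
and the best bookmaker need not be the same for both.
It is natural to try to strengthen the theorem
so that it holds separately for each event in a given family of $M$ events.
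Two approaches are available.
\begin{description}
\item[Separate forecasts:]
  run the binary algorithm once for each event.
  The regret is $\ln K$, but the forecasts may be incoherent,
  in the sense that no probability measure agrees with all of them.
\item[A joint forecast:]
  treat each pair (event, expert) as an expert with his own loss function,
  as Chernov and Vovk \cite{CV} do.
  The forecast is coherent, but the bound becomes $\ln K+\ln M$.
\end{description}
One might hope to remove the term $\ln M$.
By de Finetti's theorem \cite{dF},
incoherent forecasts can always be replaced by coherent ones
with a smaller total Brier loss;
this is the basis of aggregation methods such as \cite{PKOP},
although the replacement may harm an individual event (see, e.g., \cite{Kato}).
Chernov and Vovk leave it open
whether the dependence on $M$ in their bound is optimal
(\cite{CV}, after Corollary~3).
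They state the question for binary observations,
and note that their results extend to non-binary ones.
General methods for multiobjective prediction, such as \cite{LNPR},
give bounds that grow with time.
We know of no earlier lower bound for our problem beyond $\ln K$.

This paper shows that the term $\ln M$ is essentially unavoidable.
When there are at least $M^3$ experts,
all of it except $\ln\ln n+O(1)$ is needed
for \emph{every} family of events on $n$ observations.
For the most familiar families two experts are enough,
and for $M=2^r$ thresholds the optimal regret is exactly $\ln(KM)$.
This answers the non-binary form of Chernov and Vovk's question;
we do not address the binary form.

\section{Prediction algorithm and loss bounds}
\label{sec:main}

Let $\Omega$ be a set of $n\ge2$ observations
and $\PPP(\Omega)$ the set of probability measures on it.
A \emph{family} $\AAA$ consists of $M\ge1$ subsets of $\Omega$ (\emph{events}),
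none equal to $\emptyset$ or $\Omega$, and no two equal or complementary.
The loss of a forecast $x\in[0,1]$ for an event $A$ is
\[
  \lambda_A(\omega,x):=2\bigl(x-1_A(\omega)\bigr)^2,
\]
which is the Brier loss for the partition $\{A,\Omega\setminus A\}$.
Nothing changes if $A$ is replaced by its complement and $x$ by $1-x$,
and we will make such replacements freely.
The letter $C$ denotes absolute constants, not always the same.

\medskip
\noindent\textbf{Protocol 1} (the Brier game on a family of events).
For $N=1,2,\ldots$:
\begin{enumerate}
\item Expert $k$ announces $\gamma^k_N\in\PPP(\Omega)$, for $k=1,\ldots,K$.
\item Learner announces $\gamma_N\in\PPP(\Omega)$.
\item Reality announces $\omega_N\in\Omega$.
\end{enumerate}
Learner's \emph{regret} to Expert $k$ on the event $A$ is
\[
  R_N(A,k):=\sum_{t=1}^N
  \bigl(\lambda_A(\omega_t,\gamma_t(A))-\lambda_A(\omega_t,\gamma^k_t(A))\bigr).
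\]
Let $a_K(\AAA)$ be the infimum of the numbers $a$ for which Learner can guarantee
$R_N(A,k)\le a$ for all $N$, $k$, and $A\in\AAA$.
For a single event, $a_K=\ln K$:
this is the binary case of Theorem~1 of \cite{VZ}.

We also need a second game,
in which the experts are replaced by one player, \emph{Bookmaker}.
At each step he announces arbitrary \emph{quotes} $q_N(A)\in[0,1]$, $A\in\AAA$,
which need not be coherent.
Learner still has to announce a probability measure,
and his regret $R_N(A)$ is defined with $q_t(A)$ in place of $\gamma_t^k(A)$.
The infimum of the bounds that he can guarantee for all $R_N(A)$
will be called the \emph{price of coherence} and denoted $c(\AAA)$.
Neither $a_K$ nor $c$ increases when we pass to a subfamily.

The joint forecast of the introduction is produced by the following algorithm.
It is an instance of defensive forecasting \cite{CKZV,CV};
the contribution of this paper is the lower bounds.

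\medskip
\noindent\textbf{Algorithm 1.}
For $N=1,2,\ldots$:
\begin{enumerate}
\item Read the quotes $q_N(A)$.
  (In Protocol~1, compute $q_N(A)$ by a separate copy, for each $A$,
  of the binary algorithm of \cite{VZ}.)
\item Output any $\gamma_N\in\PPP(\Omega)$ for which
  $\sum_A e^{R_N(A)}\le\sum_A e^{R_{N-1}(A)}$
  whatever the value of $\omega_N$.
\end{enumerate}

Events $A_1,\ldots,A_j$ are \emph{logically independent}
if the vector $(1_{A_1}(\omega),\ldots,1_{A_j}(\omega))$ takes all $2^j$ values.
The \emph{dimension} $d$ of $\AAA$ is the largest size
of a logically independent subfamily;
it is also known as the dual Vapnik--Chervonenkis (VC) dimension.
Clearly $1\le d\le\log_2 n$.

\begin{theorem}\label{thm:price}
  For every family of $M$ events of dimension $d$,
  \begin{equation}\label{eq:price}
    \ln\frac Md-C\le c(\AAA)\le\ln M.
  \end{equation}
  If $d=1$, then $c(\AAA)=\ln M$.
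\end{theorem}

The next theorem says that Learner pays the same price
when every expert is coherent, provided there are enough of them.

\begin{theorem}\label{thm:experts}
  For every family and every $K$, $a_K(\AAA)\le\ln K+c(\AAA)$.
  If $K>M^3$, then
  \begin{equation}\label{eq:experts}
    a_K(\AAA)\ge\ln K+c(\AAA)+2\ln\Bigl(1-\sqrt{M^3/K}\Bigr).
  \end{equation}
  In particular, $a_K(\AAA)-\ln K\to c(\AAA)$ as $K\to\infty$.
\end{theorem}

Apply both theorems to a subfamily of size
$\min(M,\lfloor(K/4)^{1/3}\rfloor)$, and use $a_K\ge\ln K$ when $K<4$.
This gives, for all $K$,
\begin{equation}\label{eq:all-K}
  \ln K+\ln\frac{\min(M,K^{1/3})}{d}-C
  \le a_K(\AAA)\le\ln K+\ln M.
\end{equation}
We can also say exactly when the bound of \cite{VZ} survives.

\begin{corollary}\label{cor:iff}
  Fix any $K\ge2$.
  Then $a_K(\AAA)=\ln K$ if and only if
  the events in $\AAA$ are logically independent.
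\end{corollary}

\section{Examples}
\label{sec:examples}

A football match has three results,
and so three events up to complementation.
Here $d=1$, the price of coherence is exactly $\ln3$,
and $a_K=\ln(3K)-o(1)$ as $K\to\infty$.

Next let $\Omega=\prod_{i=1}^d\{0,\ldots,m_i\}$, where all $m_i\ge1$,
and take the events ``the $i$th coordinate is at most $j$'', $0\le j<m_i$.
This family has $M=\sum_i m_i$ events and dimension $d$.
Learner can run Algorithm~1 on each coordinate and output the product measure.
Together with the case $d=1$ of Theorem~\ref{thm:price},
this gives $c(\AAA)=\ln\max_i m_i$.
Thus $\ln\lceil M/d\rceil$ and $\ln(M-d+1)$ both occur as values of $c$.
So the lower bound in (\ref{eq:price}) is sharp up to an additive constant
for all $M$ and $d$, and so is the upper bound for $d\le M/2$.

For three standard families no condition on the number of experts is needed.
In betting terms, the first two are the over/under markets
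and the correct-score markets.

\begin{theorem}\label{thm:examples}
  Let $K\ge2$.
  \begin{enumerate}
  \item[(a)]
    If $\Omega=\{0,\ldots,M\}$ and $\AAA$ consists of the thresholds
    $A_i=\{0,\ldots,i\}$, $0\le i<M$, then
    $a_K(\AAA)\ge\ln K+\lfloor\log_2M\rfloor\ln2$.
    Hence $a_K(\AAA)=\ln(KM)$ when $M$ is a power of $2$.
  \item[(b)]
    If $n\ge3$ and $\AAA$ consists of the $M=n$ singletons, then
    $a_K(\AAA)\ge\ln(KM)-C$.
  \item[(c)]
    If $\AAA$ consists of all $M=2^{n-1}-1$ events (up to complementation), then
    $a_K(\AAA)\ge\ln\lfloor K/2\rfloor+(n-2)\ln2\ge\ln(KM)-\ln6$.
  \end{enumerate}
\end{theorem}

By part (a), two forecasts of a distribution function on $[0,1]$
cannot be merged with regret bounded uniformly over the thresholds.
By contrast, constant regret is attainable for the integral of the threshold losses,
the continuous ranked probability score \cite{VT}.

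\section{Proof of Theorem \ref{thm:price}}
\label{sec:price}

The upper bounds in Theorems \ref{thm:price} and \ref{thm:experts}
are checked in Section~\ref{sec:algorithm}.
For the lower bound we arrange a knock-out tournament among the events.
In each match, two teams of events receive quotes
that no probability measure can follow.
The observations confirm the quotes of one team,
and Learner's average regret on that team grows by almost $\ln2$.
A combinatorial lemma shows that such matches can be found
until only $O(d)$ events remain.

Random observations and nearly equal forecasts
are the usual ingredients of lower bounds for expert advice \cite{HKW,V98},
and Lemma~\ref{lem:entropy} below is a standard information-theoretic estimate.
Halving tournaments are familiar from on-line load balancing \cite{ANR}.

\subsection*{Blocks and weights}

The following set-up serves for both games.
A \emph{target} is an event $A$ in the game with Bookmaker,
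and a pair $(A,k)$ in Protocol~1.
Its \emph{forecast} is $q_t(A)$ or $\gamma^k_t(A)$, respectively.

Fix a strategy for Learner.
His opponents ignore his moves
and play a bounded number of finite \emph{blocks} of steps.
A block may depend on the earlier blocks,
and all probabilities in its description are conditional on them.
At the start of the block a hidden variable $\theta$
with finitely many values is drawn.
Reality then draws the observations independently from a measure $P_\theta$.
Within the block, the forecasts depend on $\theta$
only through the observations already made,
and so the same is true of Learner's moves.

We keep a probability vector $w$ of \emph{weights} on the targets.
At the end of the block it is replaced by a probability vector $w^\theta$
with $\E w^\theta=w$.
The \emph{gain} of the block is $\E\sum_z w^\theta(z)r(z)$,
where $r(z)$ is the regret on the target $z$ accumulated during the block.
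The weights form a martingale,
and $r(z)$ is determined by the end of its block.
Therefore the final regrets, averaged with the final weights,
have the same expectation as the sum of the gains.
In some realization, some target has regret at least this expectation.

We say that a block \emph{yields} $g$ if, for every $\zeta>0$,
its length and its parameter $\epsilon$ can be chosen
so that its gain is at least $g-\zeta$ against every strategy.
The number of blocks will not depend on $\zeta$,
so the expected sum of the yields is a lower bound on $c(\AAA)$ or $a_K(\AAA)$.

If $\omega$ has distribution $P$, then
\begin{equation}\label{eq:proper}
  \E\bigl(\lambda_A(\omega,x)-\lambda_A(\omega,P(A))\bigr)=2(x-P(A))^2.
\end{equation}
In each of our blocks, a target $z$ of positive weight, with event $A$,
is of one of two kinds.
\begin{itemize}
\item
  A \emph{spectator} keeps its weight,
  and its forecast is \emph{neutral}:
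  it is the conditional probability of $A$ given the past observations.
  By (\ref{eq:proper}), it contributes a non-negative amount to the gain.
\item
  A \emph{player} has forecast $P_\theta(A)$ whenever $w^\theta(z)>0$.
  By (\ref{eq:proper}), at step $t$ it contributes
  $2\E\bigl[w^\theta(z)(\gamma_t(A)-P_\theta(A))^2\bigr]$.
\end{itemize}
We number the steps of a block from $1$, and write $H$ for entropy in nats.

\begin{lemma}\label{lem:entropy}
  Suppose the measures $P_\theta$ are distinct,
  agree outside two observations $u$ and $v$,
  and give each of $u$ and $v$ probability at least $\mu>0$.
  Set $V_t:=\Var(P_\theta\{u\}\mid\omega_1,\ldots,\omega_{t-1})$.
  Then $\sum_{t=1}^\infty\E V_t\ge\mu H(\theta)$.
\end{lemma}
\begin{proof}
  The measures $P_\theta$ lie on a segment.
  On it, the entropy of $P$ as a function of $P\{u\}$ has second derivative
  $-1/P\{u\}-1/P\{v\}\ge-2/\mu$.
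  The information $I(\theta;\omega_t\mid\omega_1,\ldots,\omega_{t-1})$
  is the expected difference between the entropy of the posterior mean of $P_\theta$
  and the entropy of $P_\theta$.
  By Taylor's formula it is at most $\E V_t/\mu$.
  The sum of these informations over $t\le T$
  is $H(\theta)-H(\theta\mid\omega_1,\ldots,\omega_T)$.
  This tends to $H(\theta)$, since the limiting frequency of $u$ determines $\theta$.
\end{proof}

In particular, a block yields $H(\theta)$ if $\mu\to1/2$ as $\epsilon\to0$
and the players together contribute at least $2\E V_t$ at step $t$.
Note also that if $u\in A$ and $v\notin A$,
then $P_\theta(A)-P_\theta\{u\}$ is constant, and so
\begin{equation}\label{eq:variance}
  \E\bigl(\gamma_t(A)-P_\theta(A)\bigr)^2\ge\E V_t.
\end{equation}

\subsection*{Matches}

Two disjoint non-empty subfamilies $\TTT_+$ and $\TTT_-$ (the \emph{teams})
form a \emph{$\delta$-match}, where $\delta\ge0$,
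if the following holds after some of their members are complemented.
There are observations $u$ and $v$ such that every member contains $u$,
no member contains $v$, and
\begin{equation}\label{eq:match}
  \frac1{|\TTT_+|}\sum_{A\in\TTT_+}1_A(\omega)
  -\frac1{|\TTT_-|}\sum_{A\in\TTT_-}1_A(\omega)\le\delta
  \quad\text{for all }\omega\in\Omega.
\end{equation}

\begin{lemma}\label{lem:match}
  Suppose the weights are constant on each team of a $\delta$-match,
  with totals $W_+,W_->0$, and let $W:=W_++W_-$.
  There is a block that spreads the weight $W$ evenly over one of the teams,
  leaves the weights outside the match unchanged,
  and yields $(1-3\sqrt\delta)\,W h(W_+/W)$,
  where $h$ is the binary entropy function.
\end{lemma}
\begin{proof}
  Let $\theta=\pm1$ with probabilities $W_\pm/W$;
  the winning team is $\TTT_\theta$.
  Set $P_\theta\{u\}:=1/2+\theta\epsilon$ and $P_\theta\{v\}:=1/2-\theta\epsilon$.
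  Bookmaker quotes $1/2\pm\epsilon$ for the events in $\TTT_\pm$,
  and the other events are spectators.
  The gain is non-negative, so we may assume $\delta<1$.

  Let $e_\pm$ be the mean of $1/2\pm\epsilon-\gamma_t(A)$ over $A\in\TTT_\pm$.
  Averaging (\ref{eq:match}) with respect to $\gamma_t$
  gives $e_+-e_-\ge2\epsilon-\delta$.
  Let $\pi$ be the posterior probability of $\theta=1$ before step $t$,
  so that $V_t=4\epsilon^2\pi(1-\pi)$.
  If $2\epsilon\ge\delta$, then
  \begin{equation}\label{eq:two-point}
    \pi e_+^2+(1-\pi)e_-^2
    \ge\pi(1-\pi)(e_+-e_-)^2
    \ge\Bigl(1-\frac{\delta}{2\epsilon}\Bigr)^2V_t.
  \end{equation}
  By Jensen's inequality, the players contribute at step $t$
  at least $2W$ times the expectation of the left-hand side.
  By Lemma~\ref{lem:entropy}, a long enough block has gain at least
  \[
    W\Bigl(1-\frac{\delta}{2\epsilon}\Bigr)^2(1-2\epsilon)\,h(W_+/W)-\zeta.
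  \]
  If $\delta>0$, take $2\epsilon=\sqrt\delta$
  and use $(1-\sqrt\delta)^3\ge1-3\sqrt\delta$.
  If $\delta=0$, let $\epsilon\to0$.
\end{proof}

We will use Dudley's bound
(\cite{Dudley}; see also \cite{BLM}, Section~13.3):
if $Y\subseteq\{0,1\}^\ell$ has VC dimension at most $d$, where $d\ge1$,
and $\sigma_1,\ldots,\sigma_\ell$ are independent fair signs, then
\begin{equation}\label{eq:Dudley}
  \E\max_{y\in Y}\Bigl|\sum_{i=1}^\ell\sigma_iy_i\Bigr|\le C\sqrt{d\ell}.
\end{equation}

\begin{lemma}\label{lem:existence}
  Every family $\BBB$ of $m\ge8d$ events of dimension at most $d$
  contains a $\delta$-match with teams of equal size and $\delta\le C(d/m)^{1/3}$.
\end{lemma}
\begin{proof}
  Set $\rho:=(d/m)^{1/3}\le1/2$.
  Say that an event separates two observations if it contains exactly one of them.

  \emph{Case 1: some $u$ and $v$ are separated by at least $\rho m$ events.}
  Since $\rho m\ge4$, we can choose distinct events
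  $A_1,B_1,\ldots,A_\ell,B_\ell$ among these with $\ell\ge\rho m/4$.
  Complement them where necessary so that they all contain $u$.
  For each $i$, let a fair sign $\sigma_i$ decide
  which of $A_i$ and $B_i$ joins $\TTT_+$; the other joins $\TTT_-$.
  The left-hand side of (\ref{eq:match}) becomes
  $\ell^{-1}\sum_i\sigma_i(1_{A_i}(\omega)-1_{B_i}(\omega))$.
  The vectors $(1_{A_i}(\omega))_{i\le\ell}$, $\omega\in\Omega$,
  form a set of VC dimension at most $d$, and likewise for the $B_i$.
  By (\ref{eq:Dudley}), some choice of signs gives (\ref{eq:match}) with
  $\delta\le C\sqrt{d/(\rho m)}=C\rho$.

  \emph{Case 2: any two observations are separated by fewer than $\rho m$ events.}
  Fix an observation and complement the events that contain it.
  Now every observation belongs to fewer than $\rho m$ events.
  Remove events greedily.
  Starting from $\BBB_1:=\BBB$,
  let $o_j$ be an observation that belongs to the largest number $s_j$
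  of events in $\BBB_j$,
  let $\mathcal E_j$ be the set of these events,
  and put $\BBB_{j+1}:=\BBB_j\setminus\mathcal E_j$.
  The events are non-empty, so this exhausts $\BBB$.
  We have $\rho m>s_1\ge s_2\ge\cdots$ and $\sum_js_j=m$.
  There is a $j$ with $s_{j+1}\ge(1-\rho)s_j>0$,
  since otherwise $m\le s_1/\rho<m$.

  Set $u:=o_j$ and $v:=o_{j+1}$.
  The events in $\mathcal E_{j+1}$ contain $v$ and not $u$;
  let $\TTT_-$ consist of their complements.
  As $v$ belongs to at most $s_j$ events in $\BBB_j$,
  it belongs to at most $s_j-s_{j+1}$ events in $\mathcal E_j$.
  So we can let $\TTT_+$ consist of $s_{j+1}$ events in $\mathcal E_j$
  that do not contain $v$.
  Any $\omega$ belongs to at most $s_j$ events in
  $\TTT_+\cup\mathcal E_{j+1}\subseteq\BBB_j$.
  Hence the left-hand side of (\ref{eq:match}) is at most
  $s_j/s_{j+1}-1\le\rho/(1-\rho)\le2\rho$.
\end{proof}

\subsection*{The tournament}

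Set $r:=\lfloor\log_2(M/(64d))\rfloor$.
Since $c(\AAA)\ge0$, we may assume $r\ge1$.
For $j=0,\ldots,r-1$ set
\[
  x_j:=2^jd/M\le2^{j-r}/64.
\]
Initially all events are \emph{active} and have weight $1/M$.
At the start of stage $j$, every active event will have weight $2^j/M=x_j/d$.

Stage $j$ runs as follows.
While at least $d/\sqrt{x_j}\ge8d$ active events have not yet played in this stage,
we apply Lemma~\ref{lem:existence} to them
and play the resulting match as in Lemma~\ref{lem:match}.
It has $\delta\le Cx_j^{1/6}$.
The winners double their weight and stay active, and the losers drop out.
The active events that have not played when this process stops \emph{retire}:
they are spectators from then on.
Their total weight is less than $\sqrt{x_j}$.

The total weight that plays in stage $j$ is therefore at least
$1-\sum_{i\le j}\sqrt{x_i}\ge1-4\sqrt{x_j}$.
Every match has $W_+=W_-$, so the sum of the yields is at least
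\begin{equation}\label{eq:sum}
  \ln2\sum_{j=0}^{r-1}\bigl(1-4x_j^{1/2}-Cx_j^{1/12}\bigr)
  \ge r\ln2-C
  \ge\ln\frac Md-C.
\end{equation}
This is the lower bound in (\ref{eq:price}).

Now let $d=1$.
Any two events can then be complemented so that one, $A$,
is contained in the other, $B$.
Taking $u\in A$ and $v\notin B$,
we see that $\TTT_+=\{A\}$ and $\TTT_-=\{B\}$ form a $0$-match.
Start from uniform weights
and play matches between events of positive weight until only one is left.
Each match yields $Wh(W_+/W)$,
which is exactly the amount by which it reduces the entropy of the weights.
So the yields sum to $\ln M$.

\section{Proof of Theorem \ref{thm:experts} and Corollary \ref{cor:iff}}
\label{sec:experts}

To prove (\ref{eq:experts}), we first give each event an expert of its own,
to whom Learner already has regret close to $\ln K$ on that event.
These experts can then jointly play the part of Bookmaker.

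\begin{lemma}\label{lem:assignment}
  Let $K>M^3$ and $\zeta>0$.
  There is a random finite play of the experts and Reality,
  together with a random injection $\kappa:\AAA\to\{1,\ldots,K\}$,
  such that for every strategy of Learner and every $A\in\AAA$
  the regret at the end of the play satisfies
  $\E R(A,\kappa(A))\ge2\ln(\sqrt K-M^{3/2})-\zeta$.
\end{lemma}
\begin{proof}
  Set $L:=\lfloor\sqrt{K/M}\rfloor\ge M$ and $X:=\lfloor\sqrt{KM}\rfloor\ge M^2$.
  We use $LX\le K$ experts,
  indexed by a \emph{colour} in $\{1,\ldots,L\}$
  and a \emph{number} in $\{1,\ldots,X\}$.
  Any remaining experts are always neutral,
  where a neutral expert announces the conditional distribution
  of the next observation.

  Fix $v\in\Omega$ and complement the events that contain it.
  Choose observations $u_1,\ldots,u_p\ne v$, with $p\le M$,
  such that every event contains at least one of them.
  Let $\AAA_i$ consist of the events that contain $u_i$
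  and none of $u_1,\ldots,u_{i-1}$.

  \emph{Choosing the colours.}
  In block $i=1,\ldots,p$, the hidden variable $\theta_i$
  is uniform on the $L-i+1$ colours other than $\theta_1,\ldots,\theta_{i-1}$.
  The measure $P_\theta$ gives probability $1/2+\epsilon\theta$ to $u_i$
  and the rest to $v$.
  The experts of colours $\theta_1,\ldots,\theta_{i-1}$ are neutral,
  and those of any other colour $g$ announce $P_g$.

  For $A\in\AAA_i$, the expert $\kappa(A)$ will have colour $\theta_i$.
  In the blocks before $i$, this colour gives $A$ probability $0$
  and $A$ does not occur, so the regret is non-negative.
  In the blocks after $i$, this colour is neutral,
  so the expected regret is non-negative.
  In block $i$, by (\ref{eq:proper}), (\ref{eq:variance}),
  and Lemma~\ref{lem:entropy},
  the expected regret is at least $\ln(L-M+1)-\zeta/2$
  if $\epsilon$ is small and the block is long.

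  \emph{Choosing the numbers.}
  We play one more block for each $i$.
  In it, all experts of colours other than $\theta_i$ are neutral.
  Write $u:=u_i$ and $\Omega':=\Omega\setminus\{u,v\}$.

  There are non-negative integers $f(\omega)$, $\omega\in\Omega'$,
  with sum $F\le\binom M2$, such that
  $\phi(A):=\sum_{\omega\in A\cap\Omega'}f(\omega)$ is injective on $\AAA_i$.
  Indeed, order $\Omega'$,
  and charge each pair of events in $\AAA_i$
  to the last observation at which they differ.
  Choose the values $f(\omega)$ in order.
  Each pair charged to $\omega$ forbids at most one value of $f(\omega)$,
  and we take the least value that is not forbidden.

  Let $\theta$ be uniform on $\{F+1,\ldots,X\}$,
  and let $P_\theta$ give probability $1/2+\epsilon\theta$ to $u$
  and the rest to $v$.
  The expert of colour $\theta_i$ and number $x$
  gives probability $1/2+\epsilon x$ to $u$,
  probability $\epsilon f(\omega)$ to each $\omega\in\Omega'$,
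  and the rest to $v$.
  His forecast for $A\in\AAA_i$ is $1/2+\epsilon(x+\phi(A))$.
  Let $\kappa(A)$ have number $\theta-\phi(A)\in\{1,\ldots,X\}$,
  so that his forecast for $A$ is $P_\theta(A)$.
  As before, the expected regret on $(A,\kappa(A))$ in this block
  can be made at least $\ln(X-F)-\zeta/2$.
  In the other blocks of this part his colour is neutral.

  The map $\kappa$ is injective,
  because the $\theta_i$ are distinct and $\phi$ is injective on each $\AAA_i$.
  Finally,
  \[
    (L-M+1)(X-F)\ge\bigl(\sqrt{K/M}-M\bigr)\bigl(\sqrt{KM}-M^2\bigr)
    =\bigl(\sqrt K-M^{3/2}\bigr)^2.
    \qedhere
  \]
\end{proof}

Fix $c'<c(\AAA)$.
By Lemma~\ref{lem:duality} in Appendix~\ref{app:minimax},
there is a random finite play of Bookmaker and Reality,
together with a random $J\in\AAA$,
such that $\E R(J)>c'$ against every strategy.
Draw it independently of the play in Lemma~\ref{lem:assignment},
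and run it after that play.
To pass on the quote $q_t(A)$,
Expert $\kappa(A)$ puts probability $q_t(A)$ on a fixed observation in $A$
and the rest on a fixed observation outside $A$.
The other experts announce a fixed measure.

Given the first play, Learner's behaviour in the second
is a strategy in the game with Bookmaker.
So his expected regret on $(J,\kappa(J))$ in the second play exceeds $c'$.
Since $J$ is independent of the first play,
his expected regret on $(J,\kappa(J))$ in the first
is at least $2\ln(\sqrt K-M^{3/2})-\zeta$.
Adding the two proves (\ref{eq:experts}).

\begin{proof}[Proof of Corollary \ref{cor:iff}]
  If the events are logically independent,
  any quotes can be reproduced by a probability measure.
  Then $c(\AAA)=0$, and so $a_K(\AAA)=\ln K$.

  Otherwise, let Bookmaker quote a vector $q\in\{0,1\}^{\AAA}$
  that differs from $(1_A(\omega))_{A\in\AAA}$ for every $\omega$.
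  Every $\gamma\in\PPP(\Omega)$ satisfies $\sum_A|\gamma(A)-q(A)|\ge1$,
  so $|\gamma(A)-q(A)|\ge1/M$ for some $A$.
  Reality chooses $\omega$ with $1_A(\omega)=q(A)$.
  Hence $c(\AAA)\ge2/M^2$,
  and Theorem~\ref{thm:experts} gives $a_{K^j}(\AAA)>j\ln K$ for large $j$.

  We finish with Watkins's grouping argument (\cite{VZ}, Appendix~A).
  Learner can merge $K^j$ experts along a $K$-ary tree of depth $j$,
  using a strategy for $K$ experts at each internal node.
  On each event the regrets add along a branch, so $a_{K^j}(\AAA)\le ja_K(\AAA)$.
  Therefore $a_K(\AAA)>\ln K$.
\end{proof}

\section{Proof of Theorem \ref{thm:examples}}

We use the blocks and weights of Section~\ref{sec:price}.
Each expert now has to serve many events.
In each part, the initial weights are uniform on the targets that we use,
and $\epsilon$ is small enough for all the stated probabilities to be legitimate.

\subsection*{Thresholds}

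Set $r:=\lfloor\log_2M\rfloor$.
We use the events $A_i$ with $i<2^r$, and set $u:=0$ and $v:=2^r$.
Index the experts by the residues modulo $K$,
and let $\phi(i)$ be the sum of the binary digits of $i$.
(For $K=2$, the assignment of experts below is the Thue--Morse sequence.)

In the first block, $\theta$ is uniform on $\{0,\ldots,K-1\}$.
Reality and the experts use the measures on $\{0,\ldots,2^r\}$ given by
\[
  P_\theta(A_i):=\tfrac12+\epsilon(Ki+\theta),
  \qquad
  \gamma^k(A_i):=\tfrac12+\epsilon\bigl(Ki+((k-\phi(i))\bmod K)\bigr);
\]
both expressions increase with $i$.
Let $\kappa(i):=(\theta+\phi(i))\bmod K$,
and make the new weights uniform on the targets $(A_i,\kappa(i))$.
All targets are players,
so by (\ref{eq:variance}) and Lemma~\ref{lem:entropy} the block yields $\ln K$.

We then play $r$ further blocks.
Before the $j$th of them, the weights are uniform on the targets $(A_i,\kappa(i))$
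with $i$ in one residue class modulo $2^{j-1}$.
List these indices as $i_0<i_0'<i_1<i_1'<\cdots$.
The indices $i_l$ and $i_l'$ differ in exactly one binary digit,
so $\kappa(i_l)\ne\kappa(i'_l)$.

Let $\theta$ be a new fair sign.
Let $P_\theta$ give probability $1/2+\theta\epsilon$ to $u$,
probability $2\epsilon$ to each of $i_1,i_2,\ldots$, and the rest to $v$.
Thus
\[
  P_\theta(A_{i_l})=P_\theta(A_{i'_l})=\tfrac12+2l\epsilon+\theta\epsilon.
\]
Expert $k$ gives both of these events probability $1/2+2l\epsilon+\epsilon$
if $k=\kappa(i_l)$, and $1/2+2l\epsilon-\epsilon$ otherwise.
These values do not decrease with $l$,
so they come from a probability measure.
The weight of each pair goes to its first member if $\theta=1$
and to its second member if $\theta=-1$.
All targets of positive weight are players,
and the survivors form a residue class modulo $2^j$.

For each pair, set $e_+:=P_1(A_{i_l})-\gamma_t(A_{i_l})$
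and $e_-:=P_{-1}(A_{i'_l})-\gamma_t(A_{i'_l})$.
Since $A_{i_l}\subseteq A_{i'_l}$, we have $e_+-e_-\ge2\epsilon$,
and so (\ref{eq:two-point}) holds with $\delta=0$.
Summing over the pairs, the players contribute at least $2\E V_t$ at step $t$.
Each of the $r$ blocks therefore yields $\ln2$.

\subsection*{Singletons}

Let $\Omega=\{0,\ldots,n-1\}$.
We use the events $\{1\},\ldots,\{n-1\}$
and the first $K':=2\lfloor K/2\rfloor$ experts.
In every block, the measures of Reality and of all the experts
are concentrated on the same two observations,
so targets on the other singletons are spectators.

For each $i=1,\ldots,n-1$,
play a block in which $\theta$ is uniform on $\{1,\ldots,K'\}$,
$P_\theta$ gives probability $1/2+\epsilon\theta$ to $i$ and the rest to $0$,
and Expert $k$ announces $P_k$.
Assign Expert $\theta$ to $\{i\}$,
moving all the weight of this event to $(\{i\},\theta)$.
By (\ref{eq:variance}) and Lemma~\ref{lem:entropy},
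these blocks together yield $\ln K'$.

Now run the tournament of Section~\ref{sec:price},
with $d=1$ and $n-1$ in place of $M$, but choose the matches differently.
In each stage, form as many disjoint pairs of active events as possible
in which one event has an even expert and the other an odd one,
and retire the rest.
Two singletons $\{u\}$ and $\{v\}$ form a $0$-match (complement the second).
Their experts are different,
so they can announce the two forecasts required in Lemma~\ref{lem:match}.

At the start of stage $j$ there are $m_j\le1/x_j$ active events.
Given $m_j$, the parities of their experts are independent and fair.
For $j=0$ this holds by construction,
and for $j>0$ it holds because each match of the previous stage
was decided by a separate fair sign.
So the expected number of events that retire in stage $j$
is at most $\E\sqrt{m_j}\le1/\sqrt{x_j}$,
and their expected weight is at most $\sqrt{x_j}$.
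Thus (\ref{eq:sum}) bounds the expected sum of the yields of the tournament,
and $a_K(\AAA)\ge\ln K'+\ln(n-1)-C\ge\ln(Kn)-C$.

\subsection*{All events}

Let $\Omega=\{u,v,1,\ldots,n-2\}$.
We use the events that contain $u$ and not $v$,
and the first $2\lfloor K/2\rfloor$ experts.
For a target $(A,k)$, set $\tau:=(-1)^k$,
and set $s_i:=1$ if $i\in A$ and $s_i:=-1$ otherwise.

In block $i=1,\ldots,n-2$, the hidden variable $\theta=\theta_i$ is a fair sign, and
\begin{gather*}
  P_\theta\{i\}:=2\epsilon,\qquad
  P_\theta\{u\}:=\tfrac12-\epsilon+\theta\epsilon,\qquad
  P_\theta\{v\}:=\tfrac12-\epsilon-\theta\epsilon,\\
  \gamma^k\{i\}:=2\epsilon(1+\tau),\qquad
  \gamma^k\{u\}=\gamma^k\{v\}:=\tfrac12-\epsilon(1+\tau).
\end{gather*}
Then $P_\theta(A)=1/2+s_i\epsilon+\theta\epsilon$
and $\gamma^k(A)=1/2+s_i\epsilon+s_i\tau\epsilon$.
After the block, the weights are uniform on the targets
with $s_j\tau=\theta_j$ for all $j\le i$.
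So $\E w^\theta=w$, and all targets of positive weight are players.

Under the new weights, $\tau$ and all the $s_j$ have mean zero,
whatever the value of $\theta$.
Hence the weighted mean of $P_\theta(A)$ is $1/2+\theta\epsilon$,
while the weighted mean of $\gamma_t(A)$ is
$\gamma_t\{u\}+\frac12\sum_j\gamma_t\{j\}$,
which is a function of the past observations only.
By Jensen's inequality, the players contribute at least $2\E V_t$ at step $t$,
and the block yields $\ln2$.

After these blocks, the even experts all carry one event
and the odd experts all carry one event.
In a last block, let $\theta$ be uniform on $\{1,\ldots,\lfloor K/2\rfloor\}$,
and let $P_\theta$ give probability $1/2+\epsilon\theta$ to $u$ and the rest to $v$.
Experts $2g-1$ and $2g$ announce $P_g$,
and the targets of Experts $2\theta-1$ and $2\theta$ receive weight $1/2$ each.
By (\ref{eq:variance}), applied to each of the two events,
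this block yields $\ln\lfloor K/2\rfloor$.
The last inequality in (c) follows from $K\le3\lfloor K/2\rfloor$ and $M<2^{n-1}$.

\section{Derivation of the prediction algorithm}
\label{sec:algorithm}

For completeness, we check that the second step of Algorithm~1 is always possible.
The argument is that of defensive forecasting \cite{CKZV,CV}.
Fix the step $N$, write $q:=q_N$, and set
\[
  G(\gamma,\omega):=\sum_{A\in\AAA}e^{R_{N-1}(A)}
  \Bigl(e^{\lambda_A(\omega,\gamma(A))-\lambda_A(\omega,q(A))}-1\Bigr).
\]
We need $\gamma$ with $G(\gamma,\omega)\le0$ for all $\omega$.
With $\Delta:=q(A)-\gamma(A)$, the inner exponent equals
$4\Delta(1_A(\omega)-\gamma(A))-2\Delta^2$.
Hoeffding's inequality $\E e^{s(y-\E y)}\le e^{s^2/8}$,
valid for random variables $y\in[0,1]$, therefore gives
\begin{equation}\label{eq:super}
  \sum_\omega\gamma\{\omega\}G(\gamma,\omega)\le0
  \quad\text{for all }\gamma\in\PPP(\Omega).
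\end{equation}
Let $G^+:=\max(G,0)$ and $S(\gamma):=\sum_\omega G^+(\gamma,\omega)$.
By Brouwer's theorem, the map
$\gamma\mapsto(\gamma+G^+(\gamma,\cdot))/(1+S(\gamma))$ has a fixed point.
There $G^+(\gamma,\omega)=S(\gamma)\gamma\{\omega\}$ for all $\omega$.
If $S(\gamma)>0$, then $G(\gamma,\cdot)$ is positive on the support of $\gamma$,
contrary to (\ref{eq:super}).
So $S(\gamma)=0$, as required.

It follows that $\sum_Ae^{R_N(A)}\le M$ for all $N$, and so $c(\AAA)\le\ln M$.
In Protocol~1, the quotes computed in the first step of Algorithm~1
have regret at most $\ln K$ to every expert on every event.
Feeding them to a nearly optimal strategy for the game with Bookmaker
gives $a_K(\AAA)\le\ln K+c(\AAA)$.

\section{Conclusion}

The bound $\ln K$ for the Brier game is free of the number of observations
only as long as the forecast is judged as a whole.
Event by event, it can be kept only for logically independent events.
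With many experts, no logical structure allows Learner
to save more than $\ln d+O(1)$ from the bound $\ln(KM)$.

One case remains open.
For a general family and few coherent experts,
our results give only (\ref{eq:all-K}) and Corollary~\ref{cor:iff}.
We do not know whether $a_2(\AAA)$ is always at least
a constant multiple of $\ln(M/d)$,
as it is for the three families in Theorem~\ref{thm:examples}.

\appendix
\section{A minimax lemma}
\label{app:minimax}

The following standard consequence of the minimax theorem
was used in Section~\ref{sec:experts}.
A \emph{play} here is a finite sequence of Bookmaker's and Reality's moves.

\begin{lemma}\label{lem:duality}
  If $c'<c(\AAA)$, there is a finitely supported distribution
  on pairs consisting of a play and an event $J\in\AAA$
  such that, for every strategy of Learner,
  the regret at the end of the play satisfies $\E R(J)>c'$.
\end{lemma}
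\begin{proof}
  A strategy assigns an element of $\PPP(\Omega)$
  to each finite history of the opponents' moves that ends with a vector of quotes.
  The strategies form a convex set, compact in the product topology.
  For a fixed play and event,
  the regret is a continuous convex function of the strategy
  that depends on finitely many coordinates.
  No strategy makes all these functions at most $c'$.
  By compactness, there are finitely many of them
  whose maximum exceeds $c'$ everywhere,
  and the minimum of this maximum is attained.
  By the minimax theorem,
  some convex combination of these functions exceeds $c'$ everywhere.
  Its coefficients are the required distribution.
\end{proof}

\end{document}
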